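\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\al}{\mathrm{align}}

\title{On the Convergence of Centroid-Aligned Decentralized Federated Learning: A Short Proof for Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Dong and Qin bound the time-averaged squared gradient of their decentralized method DFedCAD by $\frac{2L}{\mu\eta T}(F(\bar w^0)-F^*)+\eta\,\mathcal C$. We give a short, self-contained proof of this inequality, with the same leading coefficient and an explicit $\mathcal C$. It consists of one induction, one expansion of a square, and one telescoping sum that is used twice. It covers every step size, projection, any number of local steps, and clients that start from different models. Our constant stays bounded as $\eta\to0$ when the squared bias from alignment and compression is $O(\eta)$. Stationary examples show that the statement with an $\eta$-independent constant is false without a condition of this kind.
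\end{abstract}

\section{Introduction}
In decentralized federated learning, clients train on private data and exchange models only with their neighbors. DFedCAD \cite{bai} is designed for networks in which some clients arrive late. Models are sent in clustered form, every client is pulled toward the average of its neighbors, and delayed clients add an alignment loss. Theorem~1 of \cite{bai} asserts that, for smooth, strongly convex objectives and a small step size $\eta$, the mean model satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar w^t)\|^2
\le \frac{2L}{\mu\eta T}\bigl(F(\bar w^0)-F^*\bigr)+\eta\,\mathcal C .
\end{equation}

Two features separate \eqref{eq:main} from the textbook estimate. The iterates are projected, so their mean does not follow a gradient recursion. The clients are also initialized independently, whereas the first term of \eqref{eq:main} sees only their mean. The usual summation leaves an extra term of order $1/T$ or $1/(\eta T)$ for the initial disagreement. The right side of \eqref{eq:main} has no room for it when $\bar w^0$ is optimal and $T\ll1/\eta$. We therefore ask:

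\begin{center}
\emph{How little machinery does \eqref{eq:main} need if projection, local steps and\\ unequal starting models are all kept?}
\end{center}

\noindent This paper makes three contributions.
\begin{itemize}
\item We prove \eqref{eq:main} for every $\eta>0$, using only the basic inequalities for smoothness, strong convexity and Euclidean projection.
\item We remove the initial disagreement term without a burn-in period or a second recursion. The telescoped inequality already bounds both the sum of the squared gradients and each summand, and together these bounds suffice.
\item We show by explicit examples that our side conditions cannot be dropped.
\end{itemize}

Bai et al.\ leave their proof, the value of $\mathcal C$, the parameter conditions and the local pseudocode to appendices, which are absent from the text available to us. We therefore take the update rule from their main text and state our own constant and conditions. We cannot compare these with the contents of those appendices.

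\section{Related Work}
\subsection{Convergence Proofs for Decentralized Gradient Methods}
Pairing a disagreement estimate with a squared-distance inequality goes back to Nedi\'c and Ozdaglar \cite{no}, and treating projection as a small perturbation to Nedi\'c, Ozdaglar and Parrilo \cite{nop}. The closest argument to ours is that of Ram, Nedi\'c and Veeravalli \cite{rnv}, who allow projection and biased stochastic errors. They estimate disagreement through products of mixing matrices and convolution sums. Their potential adds up the squared errors of all clients, so it retains the initial disagreement.

Koloskova et al.\ \cite{kol} handle local steps by coupling a descent lemma to a consensus recursion, which is unrolled with weights under a step-size restriction. Larsson and Michelusi \cite{lm} give a textbook-style analysis built from a noisy contraction theorem, a mean Hessian theorem and an estimate of the fixed point. Recent work studies the iterates as a Markov chain \cite{vmd} and refines the dependence on the topology \cite{tks}. These papers aim at more general networks or sharper constants than \eqref{eq:main} requires.

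We keep the outline of \cite{no,rnv}, but need no matrix products, coupled recursions or fixed points. Disagreement between clients and drift during local training are controlled by the same one-line induction.

\subsection{Bias and Unequal Initialization}
An additive gradient bias leaves an error floor proportional to its square, as Ajalloeian and Stich \cite{as} show for centralized SGD. Our first two examples are instances of this effect. Unequal starting models are commonly paid for by an additional term. A recent case is Lemma~20 of Biswas et al.\ \cite{bis}, where that term has order $1/T$. The last step of our proof turns such a term into $O(\eta)$ in the present convex setting. We have not seen that step elsewhere; the other ingredients are standard.

\section{Problem Formulation}
There are $N$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. In round $t$, client $i$ holds a model $w_i^t$ and sends a compressed copy $\tilde w_i^t$. We write $\bar w^t=\frac1N\sum_iw_i^t$, and $W$ for the mixing matrix. Let $\Pi$ be the Euclidean projection onto $\Ball=\{w:\|w\|\le B\}$.

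A round consists of $K\ge1$ local steps, from $y_i^0=w_i^t$ to $w_i^{t+1}=y_i^K$:
\begin{equation}\label{eq:alg}
y_i^{k+1}=\Pi\Bigl(y_i^k-\eta\bigl(\hat g_i^k+\lambda_i\nabla L_\al(y_i^k)\bigr)
-\gamma\bigl(y_i^k-\textstyle\sum_jW_{ij}\tilde w_j^t\bigr)\Bigr).
\end{equation}
Here $\hat g_i^k$ is the stochastic gradient of the masked supervised loss on a fresh sample $\xi_i^k$. The weight $\lambda_i$ is $\lambda\ge0$ for delayed clients and $0$ for the others. The last term is the momentum term of \cite{bai}, which we read as a pull of strength $\gamma\in(0,1]$ toward the reference model. The case $K=\gamma=1$ has the form of ordinary projected decentralized SGD.

The starting models are arbitrary points of $\Ball$, so time $0$ may be the round in which the last client joins. If they are random, $F(\bar w^0)$ in \eqref{eq:main} is replaced by its expectation.

\section{Convergence via a Single Telescoping Sum}
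\subsection{Overview of the Proof}
The proof has three steps. First, all local iterates of round $t$ stay within root-mean-square distance $D_t$ of $\bar w^t$, where $D_t$ is a geometric transient plus $O(\eta)$. Second, $\E\|\bar w^t-w^*\|^2$ drops in each round by a multiple of $\E\|\nabla F(\bar w^t)\|^2$, up to errors from $D_t$ and the bias. Third, we sum over rounds. The transient adds only $O(\eta)$ in total to the squared distance, so it can add only $O(\eta)$ to any squared gradient.

\subsection{Alignment and Compression as a Bias}
The mechanisms specific to DFedCAD enter through one vector,
\[
b_i^k=\lambda_i\nabla L_\al(y_i^k)+\bigl(\hat g_i^k-\nabla F_i(y_i^k;\xi_i^k)\bigr)
+\frac\gamma\eta\sum_jW_{ij}(w_j^t-\tilde w_j^t).
\]
Indeed, \eqref{eq:alg} is exactly
\begin{equation}\label{eq:step}
y_i^{k+1}=\Pi(z_i^k-\eta h_i^k),\qquad
z^k=(1-\gamma)y^k+\gamma Ww^t,\qquad
h_i^k=\nabla F_i(y_i^k;\xi_i^k)+b_i^k .
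\end{equation}
Let $\beta\ge 0$ satisfy $\frac1N\sum_i\E\|b_i^k\|^2\le\beta^2$ at every step of every round. The hypotheses of \cite{bai} do not mention compression or masking errors. When these errors are absent, Assumption~6 below allows $\beta=\lambda G_\al$.

\subsection{Convergence Analysis}
We use the six hypotheses of \cite{bai}, with two points made explicit. The gradient bound is imposed only on $\Ball$, because on all of $\mathbb R^d$ it would contradict strong convexity. The ball must also contain the minimizer, as Section~\ref{sec:ex} shows.

\paragraph{Assumption 1 (Smoothness).} Every $\nabla F_i$ is $L$-Lipschitz.

\paragraph{Assumption 2 (Strong Convexity).} Every $F_i$ is strongly convex with modulus $\mu>0$. We write $w^*$ for the minimizer of $F$ and $F^*=F(w^*)$.

\paragraph{Assumption 3 (Gradient Oracle).} Given the past, $\nabla F_i(w;\xi)$ has mean $\nabla F_i(w)$ and variance at most $\sigma_g^2$. On $\Ball$ we have $\|\nabla F_i\|\le G$.

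\paragraph{Assumption 4 (Domain).} The iterates are kept in $\Ball$ by projection, and $w^*\in\Ball$.

\paragraph{Assumption 5 (Mixing).} $W$ is symmetric and doubly stochastic, and $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_2<1$.

\paragraph{Assumption 6 (Alignment Loss).} $L_\al$ has a Lipschitz gradient, and $\|\nabla L_\al\|\le G_\al$ on $\Ball$.

\paragraph{Theorem 1 (Convergence for Every Step Size).}
\emph{Let Assumptions 1--6 hold and put $H=G+\sigma_g+\beta$. For every $\eta>0$ and $T\ge1$, the iterates \eqref{eq:alg} satisfy \eqref{eq:main} with}
\begin{equation}\label{eq:C}
\mathcal C=\frac{L\,(3H+4LB)\,(H+KLB)}{\gamma(1-\sigma)}+\frac{L\beta^2}{\mu\eta}.
\end{equation}
\emph{In particular, if $\gamma$ and $K$ are fixed, $\eta\le1$ and $\beta^2\le c\eta$, then $\mathcal C$ is bounded independently of $\eta$ and $T$.}

\medskip
The complete proof is in Appendix~\ref{app}. It uses neither the symmetry of $W$ nor the smoothness of $L_\al$, and the alignment loss may vary with the client and the round.

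\section{Examples}\label{sec:ex}
We now check that the conditions used to keep $\mathcal C$ bounded come from the statement and not from our proof.

\subsection{Setup}
All examples use exact gradients. Unless stated otherwise, there is no alignment, compression or masking. If the models never move, letting $T\to\infty$ in \eqref{eq:main} shows that any valid constant obeys
\[
\eta\,\mathcal C\ge\|\nabla F(\bar w^0)\|^2 .
\]

\subsection{Main Results on the Bias Term}
\paragraph{Alignment.} Let $d=1$ and $\lambda>0$, and let $m\ge1$ clients be delayed. Put $b=\min\{\lambda G_\al,\mu B\}$, $x=b/\mu$ and $\lambda L_\al(w)=b(B-w)$. Take $F_i(w)=\frac\mu2w^2$ for delayed clients and $F_i(w)=\frac\mu2(w-x)^2$ for the others. The assumptions hold for any $L\ge\mu$ and $G\ge2\mu B$. If every client starts at $x$, nobody moves, and $\nabla F(x)=mb/N$. Hence
\[
\eta\,\mathcal C\ge (m/N)^2\min\{\lambda G_\al,\mu B\}^2 .
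\]
Any parameter conditions that give \eqref{eq:main} on this class with bounded $\mathcal C$ must therefore imply $\lambda^2G_\al^2=O(\eta)$ as $\eta\to0$. This is the condition of Theorem~1.

\paragraph{Compression.} Take one layer with two weights and two centroids, one of them pinned at zero as in \cite{bai}. Let $B=5$ and $F_i(w)=\frac12\|w-(4,1)\|^2$ for all $i$, and start every client at $(4,0)$. The second weight is pruned and the masked gradient vanishes, so nobody moves. Here $\|\nabla F\|^2=1=L\beta^2/\mu$, so the last term of \eqref{eq:C} is attained.

\subsection{Supplementary Examples}
\paragraph{Minimizer outside the ball.} If $w^*\notin\Ball$, then $\|\nabla F(\bar w^t)\|\ge\mu\operatorname{dist}(w^*,\Ball)>0$ for all $t$ and $\eta$. No bounded $\mathcal C$ exists.

\paragraph{Momentum scaled by the step size.} Theorem~1 allows $\gamma=\eta\le1$, but then \eqref{eq:C} has order $1/\eta$. This is unavoidable. Take $N=B=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $F_1(w)=\frac12(w-2)^2$ and $F_2(w)=(w+1)^2$. At $(w_1,w_2)=(8/7,-4/7)$ both clients satisfy $\nabla F_i(w_i)+w_i-\bar w=0$. This state is stationary, yet $\nabla F(\bar w)=3/7$.

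\section{Conclusion}
The convergence bound of DFedCAD follows from an induction, the expansion of a square and a telescoping sum, with no restriction on the step size. Using the sum twice removes the cost of unequal initialization. We have not optimized the dependence of $\mathcal C$ on $N$ or $\sigma$. The residual is $O(\eta)$ when the squared bias is $O(\eta)$, whereas a fixed alignment weight or a fixed pruning error can leave a constant floor.

\appendix
\section{Proof of Theorem 1}\label{app}
For random arrays $x=(x_1,\dots,x_N)$ put $\langle x,x'\rangle=\frac1N\sum_i\E[x_i^\top x_i']$ and $|x|^2=\langle x,x\rangle$. A single vector is identified with the array that repeats it. Set
\[
p=\gamma(1-\sigma),\qquad D_t=(1-p)^tB+\frac{\eta H}{p},\qquad
e_t=\bar w^t-w^*,\qquad g_t=|\nabla F(\bar w^t)|^2 .
\]

Write \eqref{eq:step} as $y^{k+1}=z^k-\eta v^k$, so that $v^k$ is the usual gradient mapping \cite{nes}. The optimality condition for projection says that
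\begin{equation}\label{eq:proj}
\langle h^k-v^k,\;y^{k+1}-x\rangle\le0\quad\text{for every array $x$ with entries in $\Ball$.}
\end{equation}
The entries of $z^k$ are convex combinations of points of $\Ball$. Taking $x=z^k$ gives $\langle h^k-v^k,v^k\rangle\ge0$, so $|v^k|^2+|h^k-v^k|^2\le|h^k|^2\le H^2$.

\paragraph{Step 1: all local iterates satisfy $|y^k-\bar w^t|\le D_t$.}
Suppose that $w^t=y^0$ and $y^k$ satisfy this bound. Since $|Ww^t-\bar w^t|\le\sigma|w^t-\bar w^t|$,
\[
|y^{k+1}-\bar w^t|\le(1-\gamma)D_t+\gamma\sigma D_t+\eta H=D_{t+1}\le D_t .
\]
The mean of an array is the single vector closest to it. Thus $|w^0-\bar w^0|\le|w^0|\le D_0$ starts the induction, and $|w^{t+1}-\bar w^{t+1}|\le|y^K-\bar w^t|\le D_{t+1}$ carries it to the next round.

\paragraph{Step 2: one round.}
Smoothness gives $F^*\le F(w-\nabla F(w)/L)\le F(w)-\|\nabla F(w)\|^2/(2L)$. Together with strong convexity, this yields
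\[
2\langle\nabla F(\bar w^t),e_t\rangle\ge2\,\E[F(\bar w^t)-F^*]+\mu|e_t|^2\ge g_t/L+\mu|e_t|^2 .
\]
The sampling noise is orthogonal to $e_t$, which is determined before the round begins. By Step~1, Assumption~1 and $|e_t|\le2B$,
\[
\langle\nabla F(\bar w^t)-h^k,e_t\rangle\le (LD_t+\beta)|e_t|\le 2LBD_t+\beta|e_t| .
\]
By \eqref{eq:proj} with $x=w^*$, and Step~1 again,
\[
\langle h^k-v^k,e_t\rangle\le\langle h^k-v^k,\bar w^t-y^{k+1}\rangle\le HD_t .
\]
Subtract twice the last two displays from the first, and use $\mu|e_t|^2-2\beta|e_t|\ge-\beta^2/\mu$:
\begin{equation}\label{eq:dir}
2\langle v^k,e_t\rangle\ge g_t/L-(2H+4LB)D_t-\beta^2/\mu .
\end{equation}

Averaging the update over clients gives $\bar y^{k+1}-\bar w^t=(1-\gamma)(\bar y^k-\bar w^t)-\eta\bar v^k$. Hence $e_{t+1}=e_t-\alpha u$, where $u$ is a convex combination of $\bar v^0,\dots,\bar v^{K-1}$ and
\[
\alpha=\eta\sum_{k=0}^{K-1}(1-\gamma)^k,\qquad \eta\le\alpha\le\min\{K\eta,\ \eta/p\}.
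\]
So \eqref{eq:dir} holds with $u$ in place of $v^k$, and $\alpha|u|^2\le\alpha H^2\le HD_t$. Expanding the square, with $A=3H+4LB$, we obtain
\begin{equation}\label{eq:round}
|e_{t+1}|^2\le|e_t|^2-\frac\alpha L\,g_t+\alpha\Bigl(AD_t+\frac{\beta^2}\mu\Bigr).
\end{equation}

\paragraph{Step 3: one sum, used twice.}
Summing \eqref{eq:round} shows that, for every $0\le n\le T$,
\[
|e_n|^2+\frac\alpha L\sum_{t<n}g_t\;\le\;
R:=|e_0|^2+\frac{\alpha AB}{p}+\alpha T\Bigl(\frac{\eta AH}{p}+\frac{\beta^2}\mu\Bigr).
\]
The second term on the left gives $\sum_{t<T}g_t\le LR/\alpha$. The first gives $g_n\le L^2|e_n|^2\le L^2R$ for every $n\le T$. Therefore
\[
\frac1T\sum_{t<T}g_t\le R\,\min\Bigl\{\frac{L}{\alpha T},\,L^2\Bigr\}
\le\frac{L|e_0|^2}{\alpha T}+\frac{\alpha L^2AB}{p}+\frac{\eta LAH}{p}+\frac{L\beta^2}\mu ,
\]
where we used $L^2$ on the middle term of $R$ and $L/(\alpha T)$ on the other two. Finally, $|e_0|^2\le\frac2\mu(F(\bar w^0)-F^*)$ by strong convexity, and $\eta\le\alpha\le K\eta$. This is \eqref{eq:main} with the constant \eqref{eq:C}. \hfill$\square$

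\end{document}
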